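# A Short Proof of the Security Bounds for Chernoff–Hoeffding Safety Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozisik and Thomas bounded how far an attacker who adds $k$ trajectories to a dataset can raise a Chernoff–Hoeffding lower bound built on ordinary or weighted importance sampling. We derive their optimal attack and both of their security constants from one inequality between fractions. The setting is theirs: returns lie in $[0,1]$, a largest importance weight exists, and the weighted estimator has a positive denominator. The proof uses no calculus, treats the two estimators together, and allows the added trajectories to differ from one another. It also gives the exact worst-case increase of each bound.

## 1 Introduction

A safety test in reinforcement learning approves a new policy only if a lower bound on its performance, computed from past data, exceeds the performance of the current policy. Fabricated data can raise that bound. Ozisik and Thomas [1] quantified this effect for tests that combine the Chernoff–Hoeffding (CH) inequality with importance sampling (IS) or weighted importance sampling (WIS).

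We follow the statements and numbering of the supplement to [1], where two results carry the name Theorem 1. The one in Appendix A identifies the optimal attack, and the one proved in Appendix B gives the security constants. We prove both.

The original argument establishes a monotonicity property for each estimator by computing first and second partial derivatives and classifying critical points. It then optimizes the attack, passes through three lemmas about security, and solves a separate maximization for each estimator. Our argument looks at the gap between the estimate and its largest possible value. This gap is a fraction. No attack can lower its numerator, and one attack leaves the numerator unchanged while making the denominator as large as possible. That attack is therefore optimal, and the constants can be read from the fraction.

## 2 Background

Let $\pi_b$ be the behavior policy and $\pi_e$ the evaluation policy, which takes only actions that $\pi_b$ can take. Write $J(\pi)$ for the expected return of $\pi$. A *trajectory* $H$ is a sequence of between one and $\tau$ triples $(S_t,A_t,R_t)$ with $\pi_b(A_t,S_t)>0$. It has a return $g(H)\in[0,1]$ and an IS weight
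$$w(H)=\prod_t \frac{\pi_e(A_t,S_t)}{\pi_b(A_t,S_t)}.$$

A *dataset* $D$ is a finite list of trajectories, and $\sum_D$ denotes a sum over that list. The two estimators of $J(\pi_e)$ are
$$\hat J^{\mathrm{IS}}(D)=\frac{\sum_D wg}{|D|},\qquad \hat J^{\mathrm{WIS}}(D)=\frac{\sum_D wg}{\sum_D w}.$$
For either estimator, the CH bound with parameter $\delta\in(0,1)$ is
$$L(D)=\hat J(D)-b\sqrt{\frac{\ln(1/\delta)}{2|D|}}.$$
Here $b=1$ for WIS, and $b=i^*$, the largest IS weight, for IS. The safety test approves $\pi_e$ when $L(D)>J(\pi_b)$.

## 3 Related Work

Lower confidence bounds for off-policy evaluation were developed by Thomas, Theocharous and Ghavamzadeh [2], and the square-root term in $L$ comes from Hoeffding [3]. The attacker model, the security definitions, the optimal trajectory and the constants in Table 1 are all due to Ozisik and Thomas [1]. Theirs is the only earlier proof of the theorem that we know.

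The arithmetic behind our proof is elementary and has close relatives. Bounding a contaminated mean by placing the contamination at an end of its range is classical; see Horowitz and Manski [4]. Kuzborskij and Szepesvári [5] and Kuzborskij et al. [6] use an identity for the effect of removing one point from a self-normalized average. Kim [7] finds the exact worst case of appending records to an unweighted average of scores under capacity constraints. Lobo et al. [8] study a different attack on off-policy estimators, which perturbs existing data. Our contribution is the short common argument for IS and WIS. It relies on no result from these papers.

## 4 Problem Formulation

Fix $n,k\ge1$. The clean dataset $D$ consists of $n$ trajectories collected with $\pi_b$, and has total weight $\beta=\sum_D w$. As in [1], we assume $\beta>0$ whenever WIS is used. If $\beta=0$ can occur, all probabilities concerning WIS are conditional on $\beta>0$.

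An attack $m\in\mathcal M$ inspects $D$ and appends any $k$ trajectories, producing $m(D,k)$. Trajectories need not follow the dynamics of the environment. In particular, the rewards along any sequence of states and actions can be set to give return $0$ or return $1$.

**Assumption 1 (Safety on clean data).** $\Pr\big(L(D)>J(\pi_b)\big)<\delta$.

This is Assumption 3 of [1]. We use it only where stated.

**Definition 1 (Security).** The test is *quasi-$\alpha$-secure* if, for all $m\in\mathcal M$,
$$\Pr\big(L(m(D,k))>J(\pi_b)+\alpha\big)\le\Pr\big(L(D)>J(\pi_b)\big).$$
It is *$\alpha$-secure* if the left side is less than $\delta$ for all $m\in\mathcal M$.

## 5 Analysis of Existing Algorithms

As in [1], suppose that the ratio $\pi_e(a,s)/\pi_b(a,s)$ attains a maximum $\rho$ at some pair $(a',s')$.

**Definition 2 (Optimal Trajectory).** The trajectory $H^*$ has return $1$ and consists of the pair $(a',s')$, taken $\tau$ times if $\rho>1$ and once otherwise. The attack $m^*$ appends $k$ copies of $H^*$.

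A trajectory of length $\ell$ has weight at most $\rho^\ell\le\max(\rho,\rho^\tau)$, so $w(H^*)=i^*$. Let $i^{\min}$ be the infimum of the positive IS weights, and set
$$\Delta=\sqrt{\frac{\ln(1/\delta)}{2n}}-\sqrt{\frac{\ln(1/\delta)}{2(n+k)}}.$$

**Table 1: Security constants.**

| Estimator | $\alpha'$ |
|---|---|
| CH, IS | $i^*\left(\Delta+\dfrac{k}{n+k}\right)$ |
| CH, WIS | $\Delta+\dfrac{ki^*}{i^{\min}+ki^*}$ |

**Theorem 1.** *Let $L$ use IS, or WIS with $\beta>0$, and let $\alpha'$ be as in Table 1.*

1. *The attack $m^*$ is optimal. For every $D$ and every $m\in\mathcal M$,*
$$L(m(D,k))\le L(m^*(D,k))\le L(D)+\alpha'.$$
2. *For every $\alpha\ge\alpha'$, the test is quasi-$\alpha$-secure. Under Assumption 1, it is $\alpha$-secure.*
3. *The supremum of $L(m(D,k))-L(D)$ over all attacks and all datasets of size $n$ equals $\alpha'$ for IS. For WIS it equals $\alpha'$ if some trajectory has weight zero. Otherwise it equals the same expression with $ni^{\min}$ in place of $i^{\min}$.*

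Taking $i^{\min}$ to be the minimum over all weights, including zero, can only enlarge $\alpha'$. Parts 1 and 2 therefore hold under that convention too. Part 3 has two cases for WIS because the extremal dataset in [1] contains $n-1$ trajectories of weight zero, and such trajectories need not exist.

Appendix A of [1] also states the optimality of $H^*$ for an abstract *adversarially monotonic* estimator, among attacks that repeat a single trajectory. We do not need this version for Theorem 1, but include it for completeness. Fix $D$ and $k$. For $(w,g)$ in the rectangle $Q=[0,i^*]\times[0,1]$, let $f(w,g)$ be the bound obtained after adding $k$ copies of a trajectory with weight $w$ and return $g$. Definition 1 of [1] words its monotonicity condition in two ways, which we make precise as follows:

- **(M1)** $f$ is non-decreasing in each argument.
- **(M2)** $f$ is continuous and non-decreasing along the edges $w=i^*$ and $g=1$. On the rest of $Q$ it has no local maximum relative to $Q$. Continuity is required on all of $Q$.

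**Proposition 1.** *Under either condition, $H^*$ maximizes $f(w(H),g(H))$.*

*Proof.* Under (M1), $f(w,g)\le f(w,1)\le f(i^*,1)$. Under (M2), $f$ attains its maximum on the compact set $Q$, necessarily on one of the two edges, and there $f\le f(i^*,1)$. $\square$

## 6 Proof of Theorem 1

Let $v(H)=1$ for IS and $v(H)=w(H)$ for WIS, so that both estimators have the form $\hat J=\sum wg\big/\sum v$. Put $v^*=v(H^*)$ and $V=\sum_D v>0$. Every trajectory satisfies
$$0\le wg\le bv\qquad\text{and}\qquad 0\le v\le v^*,\tag{1}$$
and $H^*$ attains both upper bounds. Hence, for $D'=m(D,k)$,
$$b-\hat J(D')=\frac{\sum_{D'}(bv-wg)}{\sum_{D'}v}\ \ge\ \frac{\sum_{D}(bv-wg)}{V+kv^*}=\frac{V}{V+kv^*}\big(b-\hat J(D)\big),\tag{2}$$
with equality when $m=m^*$. Indeed, all terms of the numerator are non-negative, and the attack adds at most $kv^*$ to the denominator. Since $L(D')-L(D)=b\Delta+\hat J(D')-\hat J(D)$, we can rewrite (2) as
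$$L(D')-L(D)\le b\Delta+\frac{kv^*}{V+kv^*}\big(b-\hat J(D)\big).\tag{3}$$

*Part 1.* The right side of (3) does not depend on $m$, and $m^*$ attains it, so $m^*$ is optimal. The triple $(b,v^*,V)$ is $(i^*,1,n)$ for IS and $(1,i^*,\beta)$ for WIS. We have $\hat J(D)\ge0$, and $\beta>0$ implies $\beta\ge i^{\min}$. So the right side of (3) is at most $\alpha'$.

*Part 2.* By part 1, the event $L(m(D,k))>J(\pi_b)+\alpha$ is contained in the event $L(D)>J(\pi_b)$. This gives quasi-$\alpha$-security. Under Assumption 1, the larger event has probability less than $\delta$.

*Part 3.* Take $m=m^*$, so that (3) is an equality. For given weights, its right side is largest when every return in $D$ is zero, which makes $\hat J(D)=0$. For IS the value is then $\alpha'$. For WIS it is $\Delta+ki^*/(\beta+ki^*)$. The infimum of the positive values of $\beta$ is $i^{\min}$ if a zero weight is available, and $ni^{\min}$ otherwise. $\square$

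## 7 Panacea: Security with Clipped Weights

The Panacea algorithm of [1] chooses $c>0$ and replaces every weight $w$, including those supplied by the attacker, with $\min(w,c)$. For IS it then uses $b=c$. The same inequality gives its security constants.

**Table 2: Security constants after clipping.**

| Estimator | $\alpha_c$ |
|---|---|
| CH, IS | $c\left(\Delta+\dfrac{k}{n+k}\right)$ |
| CH, WIS | $\Delta+\dfrac{kc}{\min(c,i^{\min})+kc}$ |

**Corollary 1.** *For IS, and for WIS with $\beta>0$, the clipped test is quasi-$\alpha$-secure for every $\alpha\ge\alpha_c$. If the clipped test satisfies Assumption 1, it is also $\alpha$-secure.*

*Proof.* The clipped weights satisfy (1) with $(b,v^*)=(c,1)$ for IS and $(b,v^*)=(1,c)$ for WIS, so (3) holds. For IS, $V=n$. For WIS, $V\ge\min(c,i^{\min})$. Thus no attack raises $L$ by more than $\alpha_c$, and the inclusion of events in part 2 applies. $\square$

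Table 2 agrees with [1] for IS, and for WIS when $c\ge i^{\min}$. The WIS entry in [1] has $i^{\min}$ in place of $\min(c,i^{\min})$, and for small $c$ that expression need not bound the increase. Suppose that all weights are positive and $nc<i^{\min}$. Every clipped weight then equals $c$. On a dataset with zero returns, $m^*$ raises $L$ by
$$\Delta+\frac{kc}{nc+kc}>\Delta+\frac{kc}{i^{\min}+kc}.$$
This concerns only the clipped WIS bound and does not affect Theorem 1.
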